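# A short proof of the adaptivity theorem for approximate group context trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belloni and Oliveira showed that their estimator for a group of stationary processes with a common context tree selects a subtree of the true tree and adapts to the continuity rates at every past. We give a short, self-contained proof of this theorem, for the same estimator and for both of its choices of confidence radii. One exponential moment bound, derived directly from Hoeffding's lemma, validates both choices. One deterministic inequality controls both the selected tree and the cost of selecting a long context. The constant in front of the bias improves from $(2c+2)/(c-1)$ to $c/(c-1)$.

*Keywords:* context tree, variable length Markov chain, adaptive estimation, method of mixtures.

## 1. Introduction

This paper concerns the estimation of transition probabilities by *context trees*. In these models, which go back to Rissanen [13], the number of past symbols needed to predict the next one may depend on the symbols themselves. Estimators for a single process were analysed by Bühlmann and Wyner [4], Csiszár and Talata [5], and Garivier and Leonardi [6], among others.

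Belloni and Oliveira [2] considered $L$ processes that share a tree but need not share transition probabilities. Their *approximate group context tree* (AGCT) estimator prunes the observed suffix tree by a rule in the spirit of Lepskii [11]. Their main result [2, Theorem 1] bounds its error uniformly over pasts, without mixing or positivity assumptions. When $L$ is large, the usual $\log n$ in the squared stochastic error drops to $\log\log n$. Our purpose is to give a simpler proof of this result.

Several later papers treat related problems for one process. Oliveira [12] proves adaptivity of a different estimator using a refinement of Freedman's inequality. Belloni and Oliveira [3, Theorem 4.1] restate the deterministic half of their theorem, citing the lemmas of [2], and calibrate the radii by a bootstrap under further assumptions. Alquier and Doukhan [1] obtain radii with a $\log n$ factor for contexts of a fixed length. We know of no proof of the full group theorem other than the original one.

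We retain from [2] the averaged transition probabilities, the division into a pruning argument and a deviation bound, and the idea of charging each word in proportion to its probability of appearing. Our deviation bound uses the method of mixtures [14]. Discrete mixtures are a known route to iterated-logarithm bounds; see Koolen [10] and Howard et al. [8]. Kaufmann and Koolen [9] multiply mixtures to combine several data streams.

Two observations shorten the proof.

- *Absent words.* The mixture attached to a word equals $1$ when the word does not occur. Subtracting this event from its expectation produces the probability of appearance at once.
- *Ratios.* A single term of the mixture controls an exponential of the squared ratio of error to radius. The same application of Markov's inequality then handles both choices of radii.

Sections 2 and 3 describe the estimator and the assumptions. Section 4 states the theorem, and Section 5 compares the two proofs and records a variation. The complete proof is in Appendix A.

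### 1.1. Notation

Let $A$ be a finite alphabet. A *word* is a finite string over $A$, possibly the empty word $\varnothing$. A *past* is a left-infinite string $x=\dots x_{-2}x_{-1}$. We write $w\preceq u$ when $w$ is a suffix of $u$, and $w\prec u$ when it is a proper suffix. Deleting the leftmost symbol of a word $w\ne\varnothing$ gives its parent $\operatorname{par}(w)$.

A *tree* is a set of words that contains $\varnothing$ and is closed under taking suffixes. Its *leaves* are its maximal elements. For a tree $T$ and a past $x$, let $T(x)$ be the longest suffix of $x$ in $T$, with $T(x)=x$ if there is no longest one. For $v\in\mathbb R^L$ put
$$\|v\|_{L,k}=\Big(\frac1L\sum_{\ell=1}^L|v_\ell|^k\Big)^{1/k},\qquad \|v\|_{L,\infty}=\max_\ell|v_\ell|.$$

## 2. Setting for group context trees

Let $X(\ell)=(X_i(\ell))_{i\in\mathbb Z}$, $1\le\ell\le L$, be stationary $A$-valued processes, observed at times $1,\dots,n$. Fix a version $p_\ell(\cdot|x)$ of the law of $X_0(\ell)$ given $X_{-\infty}^{-1}(\ell)=x$.

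Fix also a nonempty family $\mathcal S$ of subsets of $A$. Distributions on $A$ are compared by
$$d(q,q')=\max_{S\in\mathcal S}|q(S)-q'(S)|\in[0,1].$$
A symbol without its index $\ell$ denotes the corresponding $L$-tuple, and $d$ acts on tuples coordinatewise.

### 2.1. The AGCT estimator

For a word $w$, let
$$I_\ell(w)=\{i:\ |w|<i\le n,\ w\preceq X_{-\infty}^{i-1}(\ell)\},\qquad N_\ell(w)=|I_\ell(w)|.$$
This count is written $N_{n-1,\ell}(w)$ in [2]. If $w\preceq u$, then $N_\ell(w)\ge N_\ell(u)$. Hence $E_n=\{w:\min_\ell N_\ell(w)>0\}$ is a finite tree.

The estimator depends on a constant $c>1$, and on exponents $k,r$ and radii $\mathrm{cr}_\ell(w)$ specified in Section 2.2.

**Step 1: Empirical transitions.** Whenever $N_\ell(w)>0$, set
$$\hat p_\ell(S|w)=\frac1{N_\ell(w)}\sum_{i\in I_\ell(w)}1_{\{X_i(\ell)\in S\}}\qquad(S\subset A).$$

**Step 2: Removable words.** Call $w\in E_n\setminus\{\varnothing\}$ *removable* if
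$$\|d(\hat p(\cdot|u),\hat p(\cdot|u'))\|_{L,k}\le c\,\|\mathrm{cr}(u)\|_{L,r}+c\,\|\mathrm{cr}(u')\|_{L,r}\tag{2.1}$$
for all $u,u'\in E_n$ with $u\succeq w$ and $u'\succeq\operatorname{par}(w)$.

**Step 3: Pruning.** Starting from $E_n$, delete removable leaves until none is left. The root is always kept. Call the resulting tree $\widehat T_n$, and set $\widehat P_n(\cdot|x)=\hat p(\cdot|\widehat T_n(x))$.

### 2.2. Choices of confidence radii

Both choices of radii in [2] have the form
$$\mathrm{cr}_\ell(w)^2=\frac{4\,[h(N_\ell(w))+t]}{N_\ell(w)},\qquad h(s)=2\ln(2+\log_2s)+\ln|\mathcal S|.\tag{2.2}$$
Given $\delta\in(0,1)$, the two options are as follows.

- *General case:* $k=r\in[1,\infty]$ and $t=\ln(n^2L/\delta)$.
- *Many processes:* $L\ge6\ln(n^2/\delta)$, $k=1$, $r=2$ and $t=1+\sqrt{6\ln(n^2/\delta)/L}$.

We put $\mathrm{cr}_\ell(w)=\infty$ if $N_\ell(w)=0$ or $w$ is infinite.

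## 3. Assumptions

**Assumption 1 (Framework).** The processes are independent and stationary, and $n\ge9$. They have a common, possibly infinite, context tree $T^*$. That is, for each $\ell$, almost surely $T^*(X_{-\infty}^{-1}(\ell))$ is a leaf of $T^*$ or is infinite, and it determines $p_\ell(\cdot|X_{-\infty}^{-1}(\ell))$.

That finite contexts are leaves is the convention of [2, Section 1.1]. The *continuity rates* are
$$\gamma_\ell(w)=\sup\{d(p_\ell(\cdot|y),p_\ell(\cdot|z)):\ y,z\text{ pasts with suffix }w\}.$$

In [2] it is further assumed that the processes have a common support and that $\gamma_\ell(x_{-m}^{-1})\to0$ as $m\to\infty$. These conditions help to make the bound informative, but the proof does not need them.

## 4. Finite sample analysis

**Theorem 1 (Proved in Appendix A).** *Let Assumption 1 hold, let $c>1$ and $\delta\in(0,1)$, and run the AGCT estimator with either option of Section 2.2. With probability at least $1-\delta$, both of the following hold.*

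1. *$\widehat T_n\subset T^*$.*
2. *For every past $x$,*
$$\|d(p(\cdot|x),\widehat P_n(\cdot|x))\|_{L,k}\le\inf_T\Big\{\frac{c}{c-1}\|\gamma(T(x))\|_{L,k}+(1+2c)\|\mathrm{cr}(T(x))\|_{L,r}\Big\},$$
*where the infimum is over all trees.*

This contains Theorem 1 of [2], which has the larger constant $(2c+2)/(c-1)$ and takes $x$ in the common support.

## 5. Discussion and variations

### 5.1. Comparison with the original proof

The probabilistic part of [2] begins with inequalities of Azuma and Freedman type that carry the probability of appearance as a factor. They are proved by decomposing according to the first occurrence of the word. Peeling turns them into a self-normalized tail bound. The two choices of radii are then treated separately, the second by stochastic domination and a large deviation estimate for sums of exponential variables. Here Claim 1 and the bound (A.7) replace all of these steps.

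Working with ratios also avoids a delicate point. For many processes, [2] bounds a sum of *differences* between normalized squared errors and their thresholds, whereas the theorem needs a sum of *ratios*. The thresholds vary with $\ell$, so the passage between the two is not automatic. Claim 1 concerns the ratios themselves.

Our deterministic part is a condensed form of the argument in [2]. As in [3], the good event is centred at the averaged transition probabilities. The bias is then paid once rather than three times, which accounts for the better constant. The resulting inequality (A.5) also gives the inclusion $\widehat T_n\subset T^*$.

### 5.2. Groups of any size

In the many processes case, the proof uses only $t\ge1$ and $tL\ge\ln(n^2/\delta)$. Theorem 1 therefore holds for every $L\ge1$ with $k=1$, $r=2$ and
$$t=\max\{1,\ L^{-1}\ln(n^2/\delta)\}.$$
These radii interpolate between the two regimes of Section 2.2.

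## Appendix A. Proof of Theorem 1

When $N_\ell(w)>0$, define the averaged transition probabilities
$$\bar p_\ell(\cdot|w)=\frac1{N_\ell(w)}\sum_{i\in I_\ell(w)}p_\ell(\cdot|X_{-\infty}^{i-1}(\ell)).$$
Write $p(x)$, $\hat p(w)$ and $\bar p(w)$ for the $L$-tuples of distributions, and set
$$D(q,q')=\|d(q,q')\|_{L,k},\qquad g(w)=\|\gamma(w)\|_{L,k},\qquad\rho(w)=\|\mathrm{cr}(w)\|_{L,r}.$$
Note that $D$ satisfies the triangle inequality and that $t\ge1$ under both options. Consider the event
$$\mathrm{Good}=\{D(\hat p(w),\bar p(w))\le\rho(w)\text{ for all }w\in E_n\}.$$
The theorem is the combination of two lemmas.

**Lemma 1 (Proved in Section A.1).** *Both assertions of Theorem 1 hold almost surely on* $\mathrm{Good}$.

**Lemma 2 (Proved in Section A.2).** $\mathbb P(\mathrm{Good})\ge1-\delta$.

### A.1. Proof of Lemma 1

For $s\ge1$ we have $sh'(s)\le1/\ln2<2<h(s)+t$. Thus $(h(s)+t)/s$ is decreasing, and
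$$w\preceq u\ \Longrightarrow\ \rho(w)\le\rho(u).\tag{A.1}$$

Assume that Good holds. Let $w$ be a common suffix of a past $x$ and of words $u,u'\in E_n$. Each of $p_\ell(\cdot|x)$, $\bar p_\ell(\cdot|u)$ and $\bar p_\ell(\cdot|u')$ is an average of distributions $p_\ell(\cdot|y)$ with $y\succeq w$. By convexity of $d$, any two of them are within $\gamma_\ell(w)$ of each other. Therefore
$$D(p(x),\hat p(u))\le g(w)+\rho(u),\tag{A.2}$$
$$D(\hat p(u),\hat p(u'))\le g(w)+\rho(u)+\rho(u').\tag{A.3}$$

We deduce that
$$w\prec v,\quad v\in\widehat T_n\ \Longrightarrow\ (c-1)\rho(v)<g(w).\tag{A.4}$$
Indeed, take a leaf $z\succeq v$ of $\widehat T_n$. It is not removable, so (2.1) fails for some $u\succeq z$ and $u'\succeq\operatorname{par}(z)\succeq w$ in $E_n$. Comparing with (A.3) and using (A.1), we get
$$0<(c-1)\rho(v)\le(c-1)\,[\rho(u)+\rho(u')]<g(w).\tag{A.5}$$

*First assertion.* Changing the version of $p$ leaves $\widehat T_n$ unchanged and alters Good only by a null set. For this assertion we may thus use a version with $g=0$ at the leaves of $T^*$.

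Suppose that $v\in\widehat T_n\setminus T^*$. Then $v$ is a suffix of some $y=X_{-\infty}^{i-1}(1)$ with $1\le i\le n$, and $w=T^*(y)$ satisfies $w\prec v$. Almost surely this $w$ is a leaf of $T^*$, so $g(w)=0$. This contradicts (A.4).

*Second assertion.* Fix $x$ and $T$, and put $w=T(x)$ and $v=\widehat T_n(x)$. We may assume $w\in E_n$, since otherwise $\rho(w)=\infty$. As $w$ and $v$ are both suffixes of $x$, there are two cases.

**Case 1: $w\prec v$.** By (A.2) and (A.4),
$$D(p(x),\hat p(v))\le g(w)+\rho(v)\le\frac c{c-1}\,g(w).$$

**Case 2: $v\preceq w$.** Here $D(\hat p(w),\hat p(v))\le2c\rho(w)$. This is trivial if $v=w$. Otherwise the suffix of $w$ of length $|v|+1$ lies in $E_n\setminus\widehat T_n$, so it is removable, and the bound follows from (2.1) for the pair $(w,v)$ together with (A.1). Adding (A.2) with $u=w$ gives
$$D(p(x),\hat p(v))\le g(w)+(1+2c)\rho(w).$$

In both cases the second assertion follows. $\square$

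### A.2. Proof of Lemma 2

When $N_\ell(w)>0$, define
$$R_\ell(w)=\frac{d(\hat p_\ell(\cdot|w),\bar p_\ell(\cdot|w))}{\mathrm{cr}_\ell(w)},\qquad W_\ell(w)=\exp\{6t\,(R_\ell(w)^2-1)\}.$$
When $N_\ell(w)=0$, set $W_\ell(w)=0$.

**Claim 1 (Proved below).** *For every $\ell$ and every word $w$,*
$$\mathbb E\,W_\ell(w)\le e^{-t}\,\mathbb P(N_\ell(w)>0).\tag{A.6}$$

Let $B\subset\{1,\dots,L\}$ be nonempty, and pick $m\in B$. If a word $w\in E_n$ has $\sum_{\ell\in B}R_\ell(w)^2>|B|$, then $\prod_{\ell\in B}W_\ell(w)>1$. By Markov's inequality, independence and the claim,
$$\begin{aligned}
\mathbb P\Big(\exists w\in E_n:\sum_{\ell\in B}R_\ell(w)^2>|B|\Big)
&\le\sum_w\prod_{\ell\in B}\mathbb E\,W_\ell(w)\\
&\le e^{-t|B|}\sum_w\mathbb P(N_m(w)>0)\le n^2e^{-t|B|}.
\end{aligned}\tag{A.7}$$
The last step holds because at most $n^2$ words occur in $X_1^{n-1}(m)$.

In the general case, apply (A.7) to each of the $L$ singletons. Except with probability $Ln^2e^{-t}=\delta$, we have $R_\ell(w)\le1$ for all $\ell$ and all $w\in E_n$. Since $k=r$, this implies Good.

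In the many processes case, take $B=\{1,\dots,L\}$. Except with probability $n^2e^{-tL}\le\delta$, we have $\|R(w)\|_{L,2}\le1$ for all $w\in E_n$. This implies Good, because the Cauchy–Schwarz inequality gives $D(\hat p(w),\bar p(w))\le\|R(w)\|_{L,2}\,\rho(w)$. $\square$

*Proof of Claim 1.* Fix $\ell$ and $w$, and drop them from the notation. For $S\in\mathcal S$ and $a\in\mathbb R$, let
$$M(S)=\sum_{i\in I}\big[1_{\{X_i\in S\}}-p(S|X_{-\infty}^{i-1})\big],\qquad U(S,a)=\exp\{4aM(S)-2a^2N\}.$$
Hoeffding's lemma [7] states that $\mathbb E\,e^{\lambda(\xi-\mathbb E\xi)}\le e^{\lambda^2/8}$ for every $[0,1]$-valued random variable $\xi$ and every real $\lambda$. The event $\{i\in I\}$ is determined by $X_{-\infty}^{i-1}$. Applying the lemma conditionally at times $i=n,\dots,1$, with $\lambda=4a$, gives $\mathbb E\,U(S,a)\le1$.

Form the mixture
$$Z=\sum_{S\in\mathcal S}\sum_{j\ge1}\frac{U(S,2^{-j})+U(S,-2^{-j})}{2|\mathcal S|\,j(j+1)}.$$
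Its weights sum to one. Hence $\mathbb EZ\le1$, and $Z=1$ on $\{N=0\}$. Subtracting this event yields
$$\mathbb E[Z\,1_{\{N>0\}}]\le\mathbb P(N>0).\tag{A.8}$$

Now suppose that $N>0$ and $R\ge1/2$. Put $h=h(N)$ and $\varepsilon=d(\hat p,\bar p)=\max_S|M(S)|/N$. By (2.2),
$$N\varepsilon^2=4R^2(h+t)\ge1,$$
so $1/N\le\varepsilon\le1$. Choose $S$ attaining the maximum and $j\ge1$ with $\varepsilon/2\le2^{-j}<\varepsilon$. Let $a=\pm2^{-j}$ have the sign of $M(S)$. Then
$$\ln U(S,a)=2N\big[\varepsilon^2-(\varepsilon-|a|)^2\big]\ge\tfrac32N\varepsilon^2=6R^2(h+t)\ge6tR^2+\tfrac32h.$$
Since $j+1\le2+\log_2N$, this term has weight at least $\frac12e^{-h}$ in $Z$. As $e^h\ge4$, it follows that
$$Z\ge\tfrac12e^{h/2}e^{6tR^2}\ge e^{6tR^2}.$$

If instead $N>0$ and $R<1/2$, then $e^{6tR^2}\le e^{3t/2}$. Thus $e^{6tR^2}\le e^{3t/2}+Z$ whenever $N>0$. By (A.8) and $t\ge1$,
$$\mathbb EW\le e^{-6t}\,(e^{3t/2}+1)\,\mathbb P(N>0)\le e^{-t}\,\mathbb P(N>0).\qquad\square$$
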